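# The Sample Complexity of Pareto Recovery from Noisy Preferences: Matching Bounds for Every Multi-Objective MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with $d$ objectives can learn how a person weighs them by asking for comparisons. Cherukuri and Lala state that $O(d\log(1/\delta)/\epsilon^2)$ Bradley–Terry comparisons suffice for $\epsilon$-Pareto recovery, with a constant that hides the conditioning of the problem and the range of the rewards. We determine the sample complexity up to universal constants when the learner chooses the comparisons. Let $B$ be the range of the scalarized return and $\eta$ the inverse temperature. For every multi-objective MDP and $\eta\epsilon\le1$, ordering its policies to accuracy $\epsilon$ takes
$$\Theta\Big(d\log\frac B\epsilon+\frac{\omega^2+d\log(1/\delta)}{\eta^2\epsilon^2}\Big)$$
comparisons, where $\omega$ is a Gaussian width of the set of returns. The lower bound holds against adaptive algorithms. For $\epsilon\le B/d$ we also find the worst-case rate at every temperature, which contains a third term, $d\log(1/\delta)/(\eta\epsilon)$. When only individual trajectories can be compared, we find a near-optimal one with the optimal leading term and an additive cost polylogarithmic in $B$.

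## 1 Introduction

Preference-based multi-objective inverse reinforcement learning (MO-IRL) assigns each policy a vector of returns and models a person by a hidden weight vector. The person's choices are noisy, and the basic question is how many of them are needed.

The main theorem of Cherukuri and Lala [1, Theorem 6.1] gives the answer $O(d\log(1/\delta)/\epsilon^2)$. Its proof treats the strong convexity modulus of the logistic risk as a constant. That modulus necessarily decreases with $d$. It can also be exponentially small in the reward range, because a comparison between very unequal options carries little information. Later work has reduced the dependence on the range, but we know of no matching bounds that cover dimension, range, temperature, accuracy and confidence together.

We give such bounds. Our learner uses randomized policies to turn each comparison into a near tie, which costs a logarithmic number of queries per objective. The remaining problem is as hard as linear regression with Gaussian noise.

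### Contributions

- We prove an upper bound with a universal constant and no curvature assumption. The reward range enters only through an additive logarithm (Theorem 6.1).
- We treat comparisons of individual trajectories, reducing the known polynomial dependence on the range to an additive polylogarithmic one (Theorem 6.2).
- We prove a lower bound for each MDP, which matches whenever $\eta\epsilon\le1$, and a worst-case lower bound, which matches at every temperature when $\epsilon\le B/d$ (Theorems 6.3 and 6.4). In particular, the worst-case dependence on dimension is $d^2/\epsilon^2$.

## 2 Related Work

### 2.1 Reward Learning from Preferences

Zhu, Jiao and Jordan [2] bound the error of maximum likelihood with a factor exponential in the reward range. Sharp dependence on the signal strength is known for Gaussian covariates [3, 4]. For chosen queries, Jun et al. [5] move the exponential factor into a burn-in, where it multiplies $d^2$. Chen et al. [6] obtain polynomial dependence in a contextual setting more general than ours: their leading term contains the eighth power of the range. Recent papers study first-order minimax simple regret in logistic bandits [7], instance-dependent label complexity [8], and saturation in dueling bandits [9].

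### 2.2 Multi-Objective Preference Elicitation

Shao et al. [10] elicit weights in a known MDP by bisecting mixtures against a benchmark policy, with deterministic answers. We borrow this idea. Ge, Juba and Vorobeychik [11] use coordinatewise bisection, with $O(d\log(d/\epsilon))$ noiseless queries and a polynomial bound under noise. Zilberstein et al. [12] give an $\Omega(d\log(1/\epsilon))$ noiseless lower bound. Our trajectory algorithm adapts the inference-dimension method of Kane, Lovett, Moran and Zhang [13]. See [12, 14, 15] for versions with noise and for optimization.

### 2.3 Experimental Design and Noisy Search

Gaussian-width designs appear in Katz-Samuels et al. [16]. The result closest to ours is by Maiti, Xu and Jamieson [17]. For real-valued linear observations with Gaussian noise, they show that nonadaptive $\epsilon$-best-arm identification has complexity $\Theta((\omega^2+d\log(1/\delta))/\epsilon^2)$. We use their design. The new points are attaining this rate from saturating binary answers, and proving the width lower bound for the ordering problem against adaptive learners. Our search routines build on Horstein's bisection [18], the volume argument for searching with lies [19], and the tournament of Feige et al. [20].

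## 3 Preliminaries

Throughout, $c,C>0$ are universal constants, $\sigma(a)=1/(1+e^{-a})$, $L=\log(1/\delta)$, and $g$ is a standard Gaussian vector.

### 3.1 Designs and Gaussian Width

For a symmetric convex body $K\subset\mathbb R^d$, put $\|u\|_K=\max_{x\in K}u^\top x$. A *design matrix* is $A=\mathbb E\,xx^\top$ for a random point $x\in K$. Define
$$\omega=\min_A\ \mathbb E\|A^{-1/2}g\|_K$$
over invertible design matrices, and let $A_\omega$ be a minimizer. By [17, Section 2.3],
$$c\,d\log d\le\omega^2\le Cd^2. \tag{1}$$
By the Kiefer–Wolfowitz theorem [21], some design matrix $A_G$ satisfies $x^\top A_G^{-1}x\le d$ for all $x\in K$.

### 3.2 Probabilistic Tools

**(T1) Talagrand's comparison inequality** [22, Section 8.6]. Let $\xi$ have independent centered coordinates with $\mathbb Ee^{t\xi_i}\le e^{\tau^2t^2/2}$ for all $t$. For bounded $U$, with probability at least $1-2e^{-u^2}$,
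$$\sup_{a\in U}|a^\top\xi|\le C\tau\Big(\mathbb E\sup_{a\in U}|a^\top g|+u\sup_{a\in U}\|a\|_2\Big).$$

**(T2) Gaussian correlation** [23]. Any two closed symmetric convex sets are nonnegatively correlated under a centered Gaussian measure.

**(T3) Divergences.** The Bernoulli relative entropy satisfies $\mathrm{kl}(\sigma(a),\sigma(a'))\le(a-a')^2/8$ and $\mathrm{kl}(\frac12,\sigma(a))=\log\cosh(a/2)$. If $Q(F)\le\delta$ for an event $F$, then $\mathrm{KL}(P\|Q)\ge P(F)L-\log2$.

## 4 Problem Formulation

Consider a finite discounted MDP with rewards in $\mathbb R^d$ and a fixed initial distribution. The expected returns $V^\pi$ of its stationary randomized policies form a polytope $\mathcal V$, a linear image of the occupancy polytope. Put $K=\mathcal V-\mathcal V$. As in the proofs of [1], vector returns are known and the weight vector $w^\star$ is unknown.

### Preference Feedback Model

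The learner presents two policies, and $\pi$ is preferred to $\pi'$ with probability
$$\sigma\big(\eta\,w^{\star\top}(V^\pi-V^{\pi'})\big),$$
independently of the past. This is the model of [1, Section 4]. Equivalently, a *query* $x\in K$ returns $+1$ with probability $\sigma(\eta w^{\star\top}x)$ and $-1$ otherwise. We call $\eta w^{\star\top}x$ its *logit*. Algorithms may be adaptive and randomized. They have a fixed budget of $N$ queries.

### Assumptions

- **(A1)** $d\ge2$ and $K$ spans $\mathbb R^d$.
- **(A2)** $\|w^\star\|_K\le B$, and $B$ and $\eta>0$ are known.
- **(A3)** $0<\epsilon\le B/1000$ and $0<\delta\le1/10$.

Assumption (A2) holds if $\|w^\star\|_2\le1$ and return differences have Euclidean norm at most $B$.

## 5 Identifiability of the Preference Order

The Pareto front can be computed from the known returns. What comparisons supply is the person's order on it, which depends only on the ray through $w^\star$. We therefore measure the distance from $w^\star$ to the estimated ray.

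**Definition 5.1 (Recovery Error).** $\ \mathrm{err}(\hat w)=\min_{\lambda\ge0}\|w^\star-\lambda\hat w\|_K$.

Exchanging the minimum over $\lambda$ with the maximum over $K$ gives
$$\mathrm{err}(\hat w)=\max\{w^{\star\top}(V-V'):\ V,V'\in\mathcal V,\ \hat w^\top V\le\hat w^\top V'\}.$$
So $\mathrm{err}(\hat w)\le\epsilon$ says exactly that $\hat w$ orders correctly every pair of policies whose true values differ by more than $\epsilon$.

In particular, on any part of the Pareto front, a maximizer of $\hat w$ is *$\epsilon$-optimal*: its true value is within $\epsilon$ of the best there. If $w^\star\ge0$, maximizing over the whole front gives a policy that is both Pareto-optimal and $\epsilon$-optimal among all policies.

## 6 Sample Complexity of Preference-Based MO-IRL

### 6.1 Theoretical Guarantees

**Theorem 6.1 (Sample Complexity of $\epsilon$-Pareto Recovery).** Under (A1)–(A3), Algorithm 1 returns $\hat w$ with $\mathrm{err}(\hat w)\le\epsilon$ with probability at least $1-\delta$, using
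$$N\le C\Big(d\log\frac{dB}\epsilon+\frac{dL}{\eta\epsilon}+\frac{\omega^2+dL}{\eta^2\epsilon^2}\Big)$$
comparisons.

**Proof Sketch.**

1. **Design.** It suffices to estimate the logits of $O(d)$ queries, up to a common positive factor.
2. **Reference.** A tournament finds a query whose logit is nearly the largest.
3. **Near ties.** Bisection finds the multiple of the reference that nearly cancels each design query. One exponential moment bound controls all the errors of these two stages.
4. **Regression.** We estimate the residual logits with exponentially small bias. Least squares then has the Gaussian-width error, with no $d^2$ burn-in.

The full proof is in Appendix A.2.

Theorem 6.1 of [1] is phrased for trajectories, where mixtures are unavailable. To cover this case, let $\mathcal X$ be the compact set of trajectory returns, define $K$ and $\omega$ from $\mathcal V=\mathrm{conv}\,\mathcal X$, and allow only queries in $\mathcal X-\mathcal X$.

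**Theorem 6.2 (Trajectory Comparisons).** Assume (A1)–(A3) and $\eta\epsilon\le1$. Each of the following can be achieved with probability at least $1-\delta$.

(a) If $\eta B\le b$, then $C_b(\omega^2+dL)/(\eta\epsilon)^2$ comparisons, all fixed in advance, give $\|\hat w-w^\star\|_K\le\epsilon$. Here $C_b$ depends only on $b$.

(b) For arbitrary $B$, an $\epsilon$-optimal trajectory can be found with
$$N\le C\,\frac{d(d+L)}{\eta^2\epsilon^2}+C\big(d\log(d+\eta B)+L\big)^7 .$$

To compare with [1], suppose that differences satisfy $\|\Delta\|_2\le B$ and that some distribution of pairs has $\mathbb E\Delta\Delta^\top\succeq\mu I$, as strong convexity requires. Then $\omega^2\le dB^2/\mu$ and $d\le B^2/\mu$. Hiding $\eta$, $B$ and $\mu$ as [1] does, part (a) reads $O((d+L)/\epsilon^2)$ in place of $O(dL/\epsilon^2)$.

### 6.2 Lower Bounds and Minimax Optimality

**Theorem 6.3 (Lower Bound for Every MDP).** Assume (A1) and (A3). Any algorithm that achieves $\mathrm{err}(\hat w)\le\epsilon$ with probability at least $1-\delta$ for all $w^\star$ satisfying (A2) has
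$$N\ge c\Big(d\log\frac B\epsilon+\frac{\omega^2+dL}{\eta^2\epsilon^2}\Big).$$
The second term is necessary even if $w^\star$ is known to lie in a given $\|\cdot\|_K$-ball of radius $80\epsilon$, with any center.

**Theorem 6.4 (Worst-Case Lower Bound).** Let $d\ge2$ and $\eta>0$, and assume (A3). There is an MDP satisfying (A1), with return differences of Euclidean norm at most $B$, for which the following holds. Finding an $\epsilon$-optimal policy with probability at least $1-\delta$, for all $w^\star\ge0$ with $\|w^\star\|_2\le1$, requires
$$N\ge c\Big(d\log\frac B\epsilon+\frac{dL}{\eta\epsilon}+\frac{d(d+L)}{\eta^2\epsilon^2}\Big).\tag{2}$$

These lower bounds also apply to learners restricted to trajectories. Taking $\eta=B=1$ and $\delta=1/10$ in (2) gives $N\ge cd^2/\epsilon^2$. This strengthens the $\Omega(d/\epsilon^2)$ bound of [1]. It also shows that the constant in the upper bound of [1] cannot be independent of $d$.

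**Corollary 6.5 (Optimal Rates).** Assume (A1)–(A3).

(i) For every MDP, the bound of Theorem 6.3 is the optimal budget up to universal constants if $\eta\epsilon\le1$. The same holds for every $\eta$ if $\epsilon\le B/d$ and $\delta\ge\epsilon/B$.

(ii) If $\epsilon\le B/d$, then for all $\eta$ and $\delta$, (2) is the worst-case optimal budget up to universal constants. This holds both for recovering the order and for finding one $\epsilon$-optimal policy.

*Proof.* Compare with Theorem 6.1. If $\eta\epsilon\le1$, its last term absorbs $dL/(\eta\epsilon)$, and by (1) it also absorbs $d\log d$. If $\epsilon\le B/d$, then $\log(dB/\epsilon)\le2\log(B/\epsilon)$. If $\eta\epsilon>1$ and $\delta\ge\epsilon/B$, then $dL/(\eta\epsilon)\le d\log(B/\epsilon)$. For (ii), use $\omega^2\le Cd^2$. ∎

## 7 Algorithm for Pareto Recovery

Lemma A.1 supplies queries $x_1,\dots,x_m$, where $m<8d$ is a power of two, and their least-squares map $T:\mathbb R^m\to\mathbb R^d$. For a large universal constant $C_0$, put
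$$n=\Big\lceil C_0\Big(\log\frac{dB}\epsilon+\frac L{\eta\epsilon}+\frac{\omega^2/d+L}{\eta^2\epsilon^2}\Big)\Big\rceil,\qquad \zeta=\frac{\eta\epsilon}{1000\sqrt m}.$$

**Algorithm 1.**

1. Run a balanced knockout tournament on the $2m$ vectors $\pm x_i$. In round $j\ge1$, decide the match between $x$ and $x'$ by the majority of $\lceil2^{3j/4}n\rceil$ queries of $(x-x')/2$. Call the winner $v$.
2. For each $i$, run $n$ steps of the bisection of Lemma A.2 on $[-1,1]$, answering a probe $r$ by querying $(x_i-rv)/2$. Call the output $\hat r_i$.
3. If $\zeta\ge1/5$, return $\hat w=T\hat r$.
4. Compute an estimate $\hat s$ of the logit of $v$ by Lemma A.4, with tolerance $\zeta$.
5. Query each $(x_i-\hat r_iv)/2$ another $n$ times, obtaining $k_i$ positive answers. Put $\hat y_i=2f(k_i)$, with $f$ from Lemma A.3 for $b=18$.
6. Return $\hat w=T(\hat s\hat r+\hat y)$.

### Computational Complexity

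Given the design, every query compares mixtures of at most four fixed policies. The remaining work is one-dimensional search and one least-squares solve. We do not claim that the design can be computed in polynomial time for a general MDP.

## 8 Conclusion and Future Work

The cost of learning a preference order has two main parts: a search cost logarithmic in the reward range, and a regression cost set by the Gaussian width of the returns. At low noise and very high confidence a third cost appears. We have determined it in the worst case, and its value for an individual MDP remains open. So does the optimal additive term for trajectory comparisons.

# Technical Appendix

## A Proofs

We work on the logit scale, writing $\theta=\eta w^\star$, $S=\eta B$ and $\alpha=\eta\epsilon$.

### A.1 Four Lemmas

The first lemma is a known rounding of the design in [17]. We include a proof by the barrier method of [24].

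**Lemma A.1 (Design).** Let $K=\mathrm{conv}\,D$ with $D$ compact, and let $m$ be the power of two in $[4d,8d)$. There are $x_1,\dots,x_m\in D$ such that $H=\sum_ix_ix_i^\top$ is invertible and $Tz=H^{-1}\sum_iz_ix_i$ satisfies
$$\|Tz\|_K\le\sqrt2\,\|z\|_2,\qquad \mathbb E\|Tg\|_K\le\omega\sqrt{2/d}.$$

*Proof.* Take a random point of $K$ with second moment $(A_\omega+A_G)/2$. Replace it by a random point of $D$ that has it as conditional mean. The new second moment $A$ is at least as large. Choose coordinates in which $A=I$.

Suppose $M\succ0$ and $\operatorname{tr}M^{-1}\le1$, so that $M\succeq I$. Put $P=(M-I/2)^{-1}$ and $\rho=\operatorname{tr}P-\operatorname{tr}M^{-1}=\frac12\operatorname{tr}(PM^{-1})$. Cauchy–Schwarz gives $4\rho^2\le\operatorname{tr}(P^2M^{-1})$. Hence
$$\operatorname{tr}P^2=2\rho+\tfrac12\operatorname{tr}(P^2M^{-1})\ge2\rho+2\rho^2\ge\rho(1+\operatorname{tr}P).$$
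By averaging, some $x\in D$ has $x^\top P^2x\ge\rho(1+x^\top Px)$. The Sherman–Morrison formula then gives $\operatorname{tr}(M-I/2+xx^\top)^{-1}\le1$.

Start from $M=dI$ and repeat $m$ times. This yields $dI+H-\frac m2I\succ0$. In the original coordinates, $H\succeq\frac d2(A_\omega+A_G)$. Thus $x^\top H^{-1}x\le2$ on $K$, which gives the first bound. The second follows because $Tg\sim N(0,H^{-1})$, and the expected norm of a centered Gaussian is monotone in its covariance. ∎

Note that $Tz=\theta$ when $z_i=\theta^\top x_i$. Also, for $\xi$ as in (T1), with probability at least $1-\delta/3$,
$$\|T\xi\|_K\le C\tau\sqrt{\omega^2/d+L}.\tag{3}$$

**Lemma A.2 (Bisection).** For a compact interval $I$ and $n\ge1$, there is a rule that probes $n$ points of $I$, receives a sign for each, and outputs $\hat r\in I$ with the following property. Let $r^\circ\in\mathbb R$, let $\bar r$ be its nearest point in $I$, and let $t>0$. Suppose each probe $r$ with $|r-r^\circ|>t$ receives the sign opposite to that of $r^\circ-r$ with conditional probability at most $p\le1$. Then
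$$\Pr\big(|\hat r-\bar r|>t+|I|e^{-n/7}\big)\le2^np^{n/10}.$$

*Proof.* Start with density $1$ on $I$ and always probe its median. After $+$, halve the density to the left of the probe. After $-$, halve it to the right. The final mass is $|I|(3/4)^n$.

Let $k=\lceil n/10\rceil$. Output the $k$th largest probe answered $+$, or the left endpoint if there are fewer than $k$. Let $r'$ be the $k$th smallest probe answered $-$, or the right endpoint if there are fewer than $k$. The density at each point of $(\hat r,r')$ was halved at most $2(k-1)\le n/5$ times. Therefore
$$r'-\hat r\le|I|2^{n/5}(3/4)^n\le|I|e^{-n/7}.$$

If $\hat r>\bar r+t$, then $r^\circ\le\bar r$, and $k$ probes above $r^\circ+t$ were answered $+$. If $\hat r<\bar r-t-|I|e^{-n/7}$, then $r'<\bar r-t$, and likewise $k$ probes below $r^\circ-t$ were answered $-$. The probability of $k$ such wrong answers is at most $\binom nkp^k$. ∎

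The next estimator uses harmonic numbers in place of logarithms, as in inverse binomial sampling [25].

**Lemma A.3 (Logit Estimation).** For $b\ge1$ and $n\ge2$ there is a function $f$ with $|f|\le b+2$ such that, for every $a\in\mathbb R$ and $k\sim\mathrm{Bin}(n,\sigma(a))$,
$$|\mathbb Ef(k)-a|\le C_b\big(e^{-n/C_b}+(|a|-b)_+\big).$$
Moreover $f(k)-\mathbb Ef(k)$ satisfies the moment condition of (T1) with $\tau=C_b/\sqrt n$.

*Proof.* Let $h_j=\sum_{i=1}^j1/i$ and $\rho=\sigma(-b)/2$. Clip $k$ to $[\lceil\rho n\rceil,n-\lceil\rho n\rceil]$, call the result $\bar k$, and put $f(k)=h_{\bar k}-h_{n-\bar k}$. Then $|f|\le\log(1/\rho)\le b+2$, and the increments of $f$ lie in $[0,2/(\rho n)]$. The bounded differences inequality gives the moment condition. Differentiating the binomial expectation shows that $a\mapsto\mathbb Ef(k)$ is $1/(2\rho)$-Lipschitz. So it remains to treat $|a|\le b$.

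Let $p=\sigma(a)\in[2\rho,1-2\rho]$. From $h_k=\int_0^1(1-(1-t)^k)\,dt/t$ we get $\mathbb Eh_k=\int_0^p(1-(1-u)^n)\,du/u$. Hence
$$\mathbb E[h_k-h_{n-k}]=a-\int_{1-p}^p\frac{(1-u)^n}u\,du .$$
The integral has absolute value at most $b(1-2\rho)^n$. Clipping occurs with probability at most $2e^{-2\rho^2n}$ and changes the estimate by at most $h_n$. ∎

**Lemma A.4 (Scale).** Let $v\in K$, $s=\theta^\top v$ and $0<\zeta\le1$. With $C(\log(2+S)+L/\zeta^2)$ queries one can find $\hat s$ such that $|\hat s-s|\le\zeta\max(1,|s|)$ with probability at least $1-\delta/3$.

*Proof.* Apply Lemma A.2 on $[0,\log(2+S)]$ with $r^\circ=\log\max(1,|s|)$ and $t=1$. To answer a probe $r$, query $e^{-r}v$ a constant number of times, and answer $+$ if the average response exceeds $1/2$ in absolute value.

The absolute expected response is above $\tanh(e/2)>0.8$ if $r<r^\circ-1$. It is below $\tanh(1/(2e))<0.2$ if $r>r^\circ+1$. So we can take $p=2^{-20}$. After $\lceil7\log(2+S)+2\log(6/\delta)\rceil$ probes, $|\hat r-r^\circ|\le2$ with probability at least $1-\delta/6$.

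On this event, the logit $a$ of $e^{-\hat r-2}v$ lies in $[-1,1]$. By Hoeffding's inequality, $CL/\zeta^2$ queries give $|\hat a-a|\le e^{-4}\zeta$ with probability at least $1-\delta/6$. Then $\hat s=e^{\hat r+2}\hat a$ has error at most $\zeta e^{\hat r-2}\le\zeta e^{r^\circ}$. ∎

### A.2 Proof of Theorem 6.1

All queries lie in $K$, because $K$ is convex and symmetric. Put
$$z_i=\theta^\top x_i,\qquad s=\theta^\top v,\qquad y_i=z_i-s\hat r_i .$$
For large $C_0$, the first term in $n$ ensures $2Se^{-n/7}\le\zeta$. It also makes $n/\log(3m)$ exceed any prescribed constant.

**Budget.** Round $j$ has $2m/2^j$ matches, so the tournament costs at most $Cmn\sum_j2^{-j/4}\le Cmn$. Steps 2 and 5 cost $mn$ each. Step 4 is reached only if $\alpha<200\sqrt m$. In that case $S\le200\sqrt m\,B/\epsilon$, so it too costs at most $Cmn$. This gives the stated budget.

**Tournament errors.** Consider a match $\nu$ in round $j$ between vectors whose logits differ by $\Delta$. By the Chernoff bound, the worse vector wins with conditional probability at most
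$$\cosh(\Delta/4)^{-2^{3j/4}n}\le\exp\big(-2^{3j/4}n\min(\Delta,\Delta^2)/40\big).$$
Put $\ell_\nu=\Delta$ if the worse vector wins and $\Delta>2^{-j/4}$, and $\ell_\nu=0$ otherwise. For $\Delta>2^{-j/4}$, the displayed bound is at most $\exp(-n2^{j/2}\Delta/40)$. Therefore
$$\mathbb E\big[\exp(n2^{j/2}\ell_\nu/80)\mid\text{past}\big]\le1+e^{-n/80}.\tag{4}$$

Let $\Pi_i$ be the path in the tournament tree from the better of $\pm x_i$ to the root. At each match on this path, the winner's logit falls short of the better contestant's by at most $2^{-j/4}+\ell_\nu$. Since $\sum_{j\ge1}2^{-j/4}<6$,
$$|z_i|-s\le6+\sum_{\nu\in\Pi_i}\ell_\nu.\tag{5}$$

**Bisection errors.** If $s\le0$, put $t_i=0$ and note that $|y_i|\le|z_i|-s$. If $s>0$, let $\bar r_i$ be $z_i/s$ clipped to $[-1,1]$, and put
$$t_i=(s|\hat r_i-\bar r_i|-\zeta-28)_+ .$$
A probe farther than $t/s$ from $z_i/s$ is answered wrongly with probability at most $e^{-t/2}$. Lemma A.2 therefore gives
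$$\Pr(t_i>u\mid\text{past})\le2^ne^{-n(28+u)/20}\le e^{-n/2-nu/20}\qquad(u\ge0).$$
Integrating, $\mathbb E[e^{nt_i/80}\mid\text{past}]\le1+e^{-n/80}$. For either sign of $s$,
$$|y_i|\le(|z_i|-s)_++28+\zeta+t_i.\tag{6}$$

**Combining the errors.** Writing $j(\nu)$ for the round of match $\nu$, define
$$\chi_i=t_i+\sum_{\nu\in\Pi_i}\ell_\nu,\qquad Z=\sum_it_i+\sum_\nu2^{j(\nu)/2}\ell_\nu .$$
A match in round $j$ lies on at most $2^j$ paths, so $\|\chi\|_2\le Z$ by the triangle inequality. By (5) and (6),
$$|y_i|\le34+\zeta+\chi_i.\tag{7}$$
Iterating (4) and the bound for $t_i$ gives $\mathbb Ee^{nZ/80}\le(1+e^{-n/80})^{3m}\le e$. So with probability at least $1-\delta/3$,
$$Z\le80\log(3e/\delta)/n\le C\alpha/C_0 .$$
Assume this from now on.

**The case $\zeta\ge1/5$.** The bound (7) also holds for $|z_i-s_+\hat r_i|$. For $s>0$ this is the same quantity, and for $s\le0$ it follows from (5). Since $34\le170\zeta$, for large $C_0$ we get
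$$\|\theta-s_+T\hat r\|_K\le\sqrt2\,(171\zeta\sqrt m+Z)\le\alpha/4+\sqrt2Z\le\alpha.$$

**The case $\zeta<1/5$.** Condition on steps 1–4 and assume that the conclusion of Lemma A.4 holds. The logits in step 5 are $y_i/2$, and $(|y_i|/2-18)_+\le\chi_i$ by (7). Lemma A.3 gives $\|\hat y\|_\infty\le40$ and
$$\hat y=y+\beta+\xi,\qquad \|\beta\|_2\le C(\sqrt m\,e^{-n/C}+Z)\le C(n^{-1/2}+Z),$$
where $\xi$ satisfies (T1) with $\tau=C/\sqrt n$. By (3) and the choice of $n$, with probability at least $1-\delta/3$,
$$\|T(\hat y-y)\|_K\le C\alpha/\sqrt{C_0}\le\alpha/2 .$$

If $|s|\le1$, take $\lambda=1$. Otherwise take $\lambda=s/\hat s$, which is positive and satisfies $|\lambda-1|\le2\zeta$. Since $z=s\hat r+y$, the vector
$$\lambda(\hat s\hat r+\hat y)-z-(\hat y-y)$$
equals $(\hat s-s)\hat r$ in the first case and $(\lambda-1)\hat y$ in the second. Its Euclidean norm is at most $80\zeta\sqrt m=0.08\alpha$. Applying $T$ gives $\|\lambda\hat w-\theta\|_K\le\alpha$. The three failure probabilities sum to at most $\delta$. ∎

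### A.3 Proof of Theorem 6.2

**Part (a).** We may take $b\ge1$. Apply Lemma A.1 with $D=\mathcal X-\mathcal X$. Query each $x_i$ exactly $n=\lceil C_b'(\omega^2/d+L)/\alpha^2\rceil$ times, and put $\hat w=\eta^{-1}T\big((f(k_i))_i\big)$.

All logits lie in $[-b,b]$. By Lemma A.3 and (3), with probability at least $1-\delta$,
$$\|\eta\hat w-\theta\|_K\le C_b\Big(\sqrt m\,e^{-n/C_b}+\sqrt{(\omega^2/d+L)/n}\Big).$$
By (1) and $\alpha\le1$, we have $n\ge cC_b'\log m$. So the right side is at most $\alpha$ when $C_b'$ is large. This argument also works in dimension one, and it does not use $\epsilon\le B/1000$.

**Part (b).** We find a subset of $\mathcal X$ that contains a best trajectory and on which $\theta^\top x$ varies by at most $32$. Enlarging $B$, assume $S\ge2$.

Let $\Theta=\{\vartheta:\|\vartheta\|_K\le S\}$. Measure distance by the norm $|x|_*=\max_{\vartheta\in\Theta}|\vartheta^\top x|$, in which $\mathcal X$ has diameter at most $S$. Take a $1$-net $\mathcal Y\subset\mathcal X$ of size at most $(3S)^d$. Choose $k=O(d\log(dS))$ with $2^k>(3kS)^d$, and put $\kappa=1/(3k)$.

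Let $\psi$ denote clipping to $[-20,20]$. For a list $U$ of net points, define
$$\Theta(U)=\big\{\vartheta\in\Theta:\ |\psi(\vartheta^\top(x-x'))-\psi(\theta^\top(x-x'))|\le\kappa\ \text{ for all }x,x'\in U\big\}.$$
Say that $U$ *resolves* $y$ if, for some $x\in U$, one of the following holds:

- $\vartheta^\top(y-x)\le-2$ for all $\vartheta\in\Theta(U)$. Then $y$ is *discarded*.
- $|\vartheta^\top(y-x)|\le9$ for all $\vartheta\in\Theta(U)$. Then $y$ is *attached* to $x$.

Enlarging $U$ preserves resolution.

*Claim: in any list of $4k$ net points, some entry is resolved by the others.*

Sort the list by decreasing $\theta$-value. Let $p_1,\dots,p_{2k}$ be its upper half if the values in that half span at most $6$, and its lower half otherwise. Put $u_i=p_{2i-1}-p_{2i}$.

The $2^k$ subset sums of the $u_i$ have norm at most $kS$. By comparing volumes, two of them are within distance $1$. Let $j$ be the largest index in the symmetric difference of those two subsets. Then
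$$|\vartheta^\top u_j|\le1+\sum_{i<j}|\vartheta^\top u_i|\qquad(\vartheta\in\Theta).$$

Let $y=p_{2j-1}$, let $U$ be the rest of the list, and take $\vartheta\in\Theta(U)$. If $j=1$, then $y$ is attached to $p_2$. Otherwise, along the chain $p_1,\dots,p_{2j-2},p_{2j}$, the $\vartheta$-value rises by at most $\kappa$ at each step. Hence $\sum_{i<j}|\vartheta^\top u_i|\le\vartheta^\top(p_1-p_{2j})+3k\kappa$, and so
$$|\vartheta^\top(y-p_{2j})|\le2+\vartheta^\top(p_1-p_{2j}).$$
If we used the upper half, the right side is at most $9$, so $y$ is attached. If we used the lower half, then $\vartheta^\top y\le\vartheta^\top p_1+2$. The top entry $x$ of the list has $\vartheta^\top(x-p_1)\ge5$, so $y$ is discarded. This proves the claim.

It follows that in a list of $8k+1$ points, fewer than $4k$ entries fail to be resolved by the others. By exchangeability, $8k$ independent draws from any distribution resolve a further draw with probability at least $1/2$.

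*The procedure.* Start with $U$ empty and run $R=\lceil\log_2(3|\mathcal Y|/\delta)\rceil$ rounds, stopping early if no point is unresolved. Each round has three steps.

1. Add to $U$ a sample of $8k$ independent uniform draws from the unresolved net points.
2. For each new pair in $U$, estimate $\psi(\theta^\top(x-x'))$ to within $\kappa/2$.
3. Let $\hat\Theta$ consist of the $\vartheta\in\Theta$ that match all estimates to within $\kappa/2$. Resolve every point possible, using $\hat\Theta$ in place of $\Theta(U)$.

The clipped logit is a Lipschitz function of the response probability. So $Ck^2\log(kR/\delta)$ queries per pair make all estimates accurate with probability at least $1-\delta/3$. The total cost is at most $Ck^4R^2\log(kR/\delta)\le C(k+L)^7$.

While the estimates are accurate, $\theta\in\hat\Theta\subset\Theta(U)$. Consider the number of unresolved points, multiplied by the indicator that all estimates so far are accurate. Its expectation at least halves in each round. Hence, with probability at least $1-2\delta/3$, all estimates are accurate and all net points are resolved.

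*The final subset.* Keep $x\in U$ if no estimate of $\psi(\theta^\top(x'-x))$, for $x'\in U$, exceeds $11$. The values of kept points differ by at most $12$. Let $\mathcal X'$ consist of the points of $\mathcal X$ within distance $1$ of a net point attached to a kept point. Its values span at most $12+2\cdot10=32$.

A net point nearest to a best trajectory has value within $1$ of the maximum, so it is not discarded. It is attached to a point whose value is within $10$ of the maximum, and that point is kept. Thus $\mathcal X'$ contains a best trajectory.

If $\mathcal X'$ is a single point, return it. Otherwise apply part (a) in the span of $\mathcal X'-\mathcal X'$, with $b=32$ and failure probability $\delta/3$, and return a maximizer of $\hat w$ on $\mathcal X'$. By (1), this costs at most $Cd(d+L)/\alpha^2$. ∎

### A.4 Proof of Theorem 6.3

Write $\|\cdot\|=\|\cdot\|_K$. Say that $\hat w$ *serves* $\theta$ if $\|\theta-\lambda\hat w\|\le\alpha$ for some $\lambda\ge0$. We may assume $\hat w\ne0$, since replacing $0$ by any vector cannot increase the error. Denote the queries by $x_1,\dots,x_N$.

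Fix $\theta_0$ and a nonzero $v\in K$ with $\theta_0^\top v=\|\theta_0\|$. Suppose one output serves both $\theta_0+u$ and $\theta_0+u'$, where $u,u'\in v^\perp$. After possibly swapping $u$ and $u'$, some $t\in[0,1]$ satisfies $\|\theta_0+u'-t(\theta_0+u)\|\le2\alpha$. Evaluating at $v$, and then using the triangle inequality, gives
$$(1-t)\|\theta_0\|\le2\alpha,\qquad\|u'-tu\|\le4\alpha.\tag{8}$$

**The search term.** Take $\|\theta_0\|=S/2$. The ball of radius $S/2$ in $v^\perp$ contains a $7\alpha$-separated set of size $M\ge(B/(14\epsilon))^{d-1}$. For $u,u'$ in this ball, (8) implies $\|u-u'\|\le6\alpha$. So each output serves at most one of the $M$ parameters $\theta_0+u$.

For each random seed there are at most $2^N$ outputs. Hence $2^N\ge0.9M$, and $N\ge cd\log(B/\epsilon)$.

For the other two terms, let $\theta_0$ be the center of an arbitrary ball of radius $80\alpha$ on which the algorithm is correct. Under (A2) we can take $\theta_0=0$.

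**The confidence term.** Let $P_0$ be the law of the transcript under $\theta_0$, and put $A=\mathbb E_0\frac1N\sum_tx_tx_t^\top$. We claim that some $u\in v^\perp$ has
$$\|u\|=5\alpha,\qquad u^\top Au\le25\alpha^2/(d-1).$$
This is immediate if the form $A$ is degenerate on $v^\perp$. Otherwise, take an $A$-orthonormal basis $u_1,\dots,u_{d-1}$ of $v^\perp$. By averaging, some $x\in K$ has $\sum_j(u_j^\top x)^2\ge d-1$. A suitable multiple of $\sum_j(u_j^\top x)u_j$ then works.

By (8), no output serves both $\theta_0+u$ and $\theta_0-u$. So one of them is unserved with $P_0$-probability at least $1/2$. The chain rule and (T3) give
$$\frac{25N\alpha^2}{8(d-1)}\ge\frac L2-\log2\ge\frac L6 .$$

**The width term.** If $\omega<4$, the confidence term already suffices. Assume $\omega\ge4$, and suppose for a contradiction that $N\le N_0:=\omega^2/(400\alpha^2)$.

Draw $\theta\sim N(\theta_0,(N_0A_\omega)^{-1})$. Then $\mathbb E\|\theta-\theta_0\|=20\alpha$, so $\theta$ lies in the ball with probability at least $3/4$. The output therefore serves $\theta$ with probability at least $0.675$. We show that the posterior probability of this event is always below $1/2$.

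Condition on the seed and the transcript. Choose $v'\in K$ with $\hat w^\top v'=\|\hat w\|$, and put
$$H=N_0A_\omega+\sum_tx_tx_t^\top+N_0v'v'^\top,\qquad q(u)=\min_{\lambda\in\mathbb R}\|u-\lambda\hat w\|.$$
Let $G\sim N(0,H^{-1})$. Every served parameter lies in the closed symmetric convex set $D=\{q\le\alpha\}$.

Even with adaptive queries, the posterior is proportional to the prior times $\prod_t\sigma(Y_t\theta^\top x_t)$, where $Y_t$ are the answers. Its negative log-density has Hessian at most $N_0A_\omega+\frac14\sum_tx_tx_t^\top\preceq H$. So its density $F$ with respect to the law of $G$ is log-convex, and hence convex.

Put $\bar F(u)=(F(u)+F(-u))/2$. Its sublevel sets are closed, symmetric and convex. By (T2),
$$\Pr(\theta\in D\mid\text{transcript})=\int_0^\infty\Pr(G\in D,\ \bar F(G)>t)\,dt\le\Pr(G\in D)\,\mathbb E\bar F(G)=\Pr(G\in D).$$
This step is a symmetric case of Hargé's inequality [26].

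Since $0\in K$ and $N\le N_0$, the matrix $H/(3N_0)$ is a design matrix. Thus $\mathbb E\|G\|\ge20\alpha/\sqrt3$. Also $\mathbb E|G^\top v'|\le N_0^{-1/2}\le5\alpha$. Writing $u=\lambda\hat w+u_0$ with $\|u_0\|=q(u)$ and evaluating at $v'$ shows that $\|u\|\le2q(u)+|u^\top v'|$. Therefore $\mathbb Eq(G)>3\alpha$.

Suppose $\Pr(q(G)\le\alpha)\ge1/2$. Then every linear functional dominated by $q$ has standard deviation at most $1.5\alpha$ at $G$. Gaussian isoperimetry gives $\mathbb Eq(G)\le\alpha+1.5\alpha/\sqrt{2\pi}<2\alpha$, which is impossible. So $\Pr(G\in D)<1/2$, the required contradiction.

The maximum of the three lower bounds is at least one third of their sum. ∎

### A.5 Proof of Theorem 6.4

Any finite $\mathcal X\subset\mathbb R^d$ is the set of trajectory returns of an MDP. Give the initial state one action with reward $x$ for each $x\in\mathcal X$, leading to an absorbing state with zero reward. Then $\mathcal V=\mathrm{conv}\,\mathcal X$.

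We give three sets, each with diameter at most $B$ and with spanning differences. The hardest of them for the given parameters proves the theorem. The arguments are the standard packing, change-of-measure and Assouad methods.

**A spherical set.** Let $\rho=5\sqrt{\epsilon/B}$. The nonnegative part of the unit ball of $\mathbb R^{d-1}$ contains at least $(2\rho)^{-(d-1)}$ points that are $\rho$-separated. Lift them to a set $U$ of nonnegative unit vectors in $\mathbb R^d$, and take $\mathcal X=\frac B2(U\cup\{0,e_1,\dots,e_d\})$.

If $\frac B2p$ is $\epsilon$-optimal for $w\in U$, then $\|p\|_2\le1$ and $w^\top p\ge1-2\epsilon/B$. So $\|p-w\|_2\le2\sqrt{\epsilon/B}<\rho/2$, and no output is correct for two members of $U$. Hence $2^N\ge0.9(B/(100\epsilon))^{(d-1)/2}$, which gives $N\ge cd\log(B/\epsilon)$.

**A simplex.** Take $\mathcal X=\frac B2\{0,e_1,\dots,e_d\}$. Let $P_0$ be the law under $w=0$, and $P_i$ the law under $w=(6\epsilon/B)e_i$. An output $\frac B2p$ is correct under $P_i$ only if $p_i\ge2/3$, and these $d$ events are disjoint. By (T3),
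$$\sum_i\mathrm{KL}(P_0\|P_i)\ge(d-1)L-d\log2\ge dL/6 .$$

A query $\frac B2u$ has $\|u\|_\infty\le1$ and $\|u\|_1\le2$, and its logit under $P_i$ is $3\alpha u_i$. By convexity, its contribution to the sum is
$$\sum_i\log\cosh(3\alpha u_i/2)\le2\log\cosh(3\alpha/2)\le3\min(\alpha,\alpha^2).$$
Hence $N\ge cdL(1/\alpha+1/\alpha^2)$.

**A product of triangles.** Let $k=\lfloor d/2\rfloor$ and
$$\mathcal X=\tfrac B{\sqrt d}\{x\in\{0,1\}^d:\ x_{2j-1}+x_{2j}\le1\text{ for }j\le k\}.$$
Put $\beta=10\epsilon\sqrt d/(kB)$. By (A3), there is $a\ge\beta$ with $2k(a^2+\beta^2)=1$. For $s\in\{\pm1\}^k$, let $w^s$ have entries $a+s_j\beta$ and $a-s_j\beta$ in the $j$th pair, and a final zero if $d$ is odd. These are nonnegative unit vectors.

From the output $V$, estimate $s_j$ by the sign of $V_{2j-1}-V_{2j}$, breaking ties arbitrarily. Each wrong sign costs at least $\beta B/\sqrt d=10\epsilon/k$ in value. So the expected number of wrong signs is at most $k/10+\delta k\le k/5$.

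Flipping one $s_j$ changes each logit by at most $40\alpha/k$. By (T3) and Pinsker's inequality, the two transcript laws are within total variation $10\alpha\sqrt N/k$. Assouad's lemma gives
$$\frac k5\ge\frac k2\Big(1-\frac{10\alpha\sqrt N}k\Big),$$
so $N\ge cd^2/\alpha^2$. ∎

## B Limitations

**Chosen comparisons.** The upper bounds let the learner choose the pairs, although Theorem 6.2(a) chooses them all in advance. They do not apply to an arbitrary existing dataset.

**One linear preference and known returns.** A single weight vector generates all answers, and the vector returns are known.

**Scope of optimality.** The bounds concern a fixed query budget. The characterization for each MDP concerns the order on all its policies. Selecting one good policy can be cheaper in a particular MDP, though not in the worst case covered by Corollary 6.5(ii).

**Constants.** The universal constants are large, and we have not optimized the exponent $7$ in Theorem 6.2(b).
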